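\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Golden--Thompson Inequalities in Expectation for\\ Independent and Markov Dependent Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Golden--Thompson inequality fails for three matrices. We show that for any number of i.i.d.\ Hermitian random matrices it holds in expectation:
$\E\tr e^{X_1+\dots+X_n}\le \E\|e^{X_1/2}\cdots e^{X_n/2}\|_F^2$.
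The right-hand side is the noncommutative moment generating function studied by Neeman, Shi, and Ward. It never exceeds Tropp's master bound. The corresponding inequality for the Schatten $p$-norm holds if and only if $1\le p\le 2$. For reversible Markov chains we prove the Frobenius inequality at an independent geometric time, and show that it can fail at time four. For nonreversible chains it can fail by an exponential factor, even when the spectral gap is arbitrarily close to one. The proof in the i.i.d.\ case combines an entropy bound, a positivity argument, and tensor powers.
\end{abstract}

\section{Introduction}
Since the work of Ahlswede and Winter \cite{AW}, the usual way to control the largest eigenvalue of a sum $S_n=X_1+\dots+X_n$ of Hermitian random matrices has been to bound the trace moment generating function
\[
T_n=\E\tr e^{S_n}.
\]
For independent summands the standard tool is Tropp's master bound \cite{Tropp}, which in the i.i.d.\ case reads $T_n\le\tr(\E e^{X_1})^n$.

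A second quantity appears when the summands are functions of a Markov chain. Building on Garg et al.\ \cite{GLSS}, Neeman, Shi, and Ward \cite{NSW} proved Hoeffding and Bernstein bounds for the noncommutative moment generating function
\[
M_n=\E\big\|e^{X_1/2}e^{X_2/2}\cdots e^{X_n/2}\big\|_F^2 .
\]
Unlike $T_n$, it can be computed by iterating a linear operator. Their tail bounds, however, are not deduced from their bounds on $M_n$. They come from bounds on a whole family of products in which the exponents are multiplied by complex phases. The phases enter because the pointwise inequality $\tr e^{S_n}\le\|e^{X_1/2}\cdots e^{X_n/2}\|_F^2$, which for $n=2$ is the Golden--Thompson inequality \cite{Golden,Thompson}, is false for $n\ge3$.

We ask whether the phases are still needed after taking expectations. \emph{Is the noncommutative moment generating function an upper bound for the trace moment generating function?}

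For i.i.d.\ matrices the answer is yes, for every $n$ and with constant one (Theorem \ref{thm:iid}). This is not an effect of averaging over orderings: there are three matrices for which the pointwise inequality fails by an arbitrarily large factor in all six orders (Lemma \ref{lem:triple}). Nor is the choice of norm incidental, since the Frobenius norm is an endpoint of the range of Schatten norms for which the result holds. For Markov chains, reversibility gives a positive answer at a geometric time (Theorem \ref{thm:rev}), and a large spectral gap is no substitute for reversibility (Theorem \ref{thm:sharp}).

\subsection{Related work}
In terms of results, the closest work concerns deterministic extensions of the Golden--Thompson inequality. Lieb's inequality for three matrices \cite{Lieb} replaces the middle factor by an integral of resolvents; see also \cite{Hansen}. Sutter, Berta, and Tomamichel \cite{SBT} treat any number of matrices by averaging over complex exponents, and \cite{GLSS} gives a version with bounded exponents. The sharp matrix Hoeffding bound for Markov chains, due to Song and discussed by Kachaiev \cite{Kachaiev}, combines \cite{SBT} with the estimates of \cite{NSW} for all phases. Lemm and Sutter \cite{LS} use \cite{SBT} to bound Lyapunov exponents from below under the hypotheses of the avalanche principle. We are not aware of an earlier comparison of $T_n$ with $M_n$ for $n\ge3$.

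Two other problems involve averages of matrix products. The refined Bessis--Moussa--Villani problem (see \cite{Hagele}) compares a trace exponential with the average trace of words in two matrices with fixed multiplicities. The matrix AM--GM problem \cite{RR,Liu} compares products sampled with and without replacement. As in \cite{Liu}, our basic counterexample is specified through a Gram matrix.

In terms of techniques, Lemma \ref{lem:one} is an instance of the duality between entropy inequalities and Brascamp--Lieb inequalities \cite{BSW}. Section \ref{sec:lower} is a noncommutative relative of the Blakley--Roy inequality for walks in a graph \cite{BR}. The strategy of discarding an irregular part and then removing the lost constant by tensor powers is used for counting paths in \cite{KT}, and we count eigenvalues of tensor powers as in the pinching method of \cite{SBT}. Our comparison with the master bound is the analogue of the bound on walks by degree powers \cite{FG}. For Markov chains we use the transfer operator and the invariant cone of \cite{NSW}, and an argument modeled on the diamagnetic inequality \cite{Simon}.

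\section{Main Results}\label{sec:results}
Write $\|Z\|_p=(\tr|Z|^p)^{1/p}$ for $p>0$, and set
\[
M_{n,p}=\E\big\|e^{X_1/p}\cdots e^{X_n/p}\big\|_p^p ,
\]
so that $M_n=M_{n,2}$. If the $X_j$ commute, then $M_{n,p}=T_n$ for every $p$. We work under one of two assumptions.

\begin{assumption}\label{ass:iid}
$X_1,X_2,\dots$ are independent copies of a Hermitian $d\times d$ random matrix $X$ with $\E\tr e^X<\infty$.
\end{assumption}

\begin{assumption}\label{ass:rev}
$X_j=F(s_j)$, where $s_1,s_2,\dots$ is a stationary reversible Markov chain on a measurable space, and $F$ is a bounded measurable function with values in the Hermitian $d\times d$ matrices.
\end{assumption}

\begin{theorem}[Golden--Thompson in Expectation, I.I.D.]\label{thm:iid}
Under Assumption \ref{ass:iid}, for every $n\ge1$ and $1\le p\le 2$,
\begin{equation}\label{eq:main}
\E\tr e^{X_1+\dots+X_n}\le \E\big\|e^{X_1/p}\cdots e^{X_n/p}\big\|_p^p .
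\end{equation}
If $X$ is bounded and $n\ge2$, equality holds if and only if $X_1X_2=X_2X_1$ almost surely. Moreover,
\begin{equation}\label{eq:sandwich}
T_n\le M_n\le \tr(\E e^X)^n .
\end{equation}
\end{theorem}

The case $p=1$ of \eqref{eq:main} already follows from the master bound, because $\tr(\E e^X)^n=\E\tr(e^{X_1}\cdots e^{X_n})$. By \eqref{eq:sandwich}, the case $p=2$ strengthens the master bound. The gain is exponential in $n$ unless the top eigenspace of $\E e^X$ contains a nonzero subspace that is almost surely invariant under $X$ (Appendix \ref{app}).

\begin{theorem}[Golden--Thompson in Expectation, Reversible]\label{thm:rev}
Under Assumption \ref{ass:rev}, the following hold.
\begin{enumerate}
\item For every $z>0$ we have $\sum_{n\ge1}z^nT_n\le\sum_{n\ge1}z^nM_n$. In particular, if $N$ is a geometric random variable independent of the chain, then
\[
\E\tr e^{F(s_1)+\dots+F(s_N)}\le\E\big\|e^{F(s_1)/2}\cdots e^{F(s_N)/2}\big\|_F^2 .
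\]
\item $T_n\le M_n$ for $n\le3$.
\item The limit $\varrho=\lim_n M_n^{1/n}$ exists, and $T_n\le M_1\varrho^{\,n-1}$ for every $n$.
\end{enumerate}
\end{theorem}

No spectral gap is assumed here. Applying the two theorems to $\theta X_j$ and using Markov's inequality, we obtain tail bounds from the noncommutative moment generating function alone.

\begin{corollary}[Tail Bounds without Phases]
Let $\theta>0$, and let $M_n^\theta$ be the value of $M_n$ for the matrices $\theta X_j$. For i.i.d.\ matrices, $\Pr(\lmax(S_n)\ge t)\le e^{-\theta t}M^\theta_n$. Under Assumption \ref{ass:rev}, if $M_k^\theta\le Ce^{kg}$ for some constants $C,g$ and all $k$, then $\Pr(\lmax(S_n)\ge t)\le M_1^\theta\, e^{(n-1)g-\theta t}$.
\end{corollary}

Our last theorem shows that the restrictions on $p$, on $n$, and on the dependence cannot be dropped. For a kernel $P$ with stationary law $\mu$, let $\lambda(P)=\|P-\Pi\|_{L^2(\mu)}$, where $\Pi$ is the projection onto constants. Independence is the case $\lambda(P)=0$.

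\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\eta>0$. Each of the following occurs for real symmetric random matrices taking finitely many values.
\begin{enumerate}
\item For any given $p>2$: an i.i.d.\ sequence with $M_{3,p}\le\eta T_3$.
\item For any given $0<p<1$: an i.i.d.\ sequence of $2\times2$ matrices for which $M_{n,p}/T_n\to0$ exponentially fast.
\item An exchangeable triple with $M_3\le\eta T_3$.
\item A function of a stationary reversible chain on six states with $M_4\le\eta T_4$.
\item A mean-zero function of a finite stationary chain with $\lambda(P)\le\eta$ and $\limsup_n(M_n/T_n)^{1/n}\le\eta$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:main} holds for all $n$ and all i.i.d.\ sequences exactly when $1\le p\le2$. Part (5) shows that the phases cannot be discarded in the nonreversible setting of \cite{NSW}.

\subsection{Roadmap}
Let $\alpha=1-1/n$. To prove \eqref{eq:main} we find a density matrix $\sigma$ such that
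\begin{equation}\label{eq:chain}
T_n^{1/n}\ \le\ \E\tr e^{X+\alpha\log\sigma}\ \le\ \E\big\|e^{X/(2p)}\sigma^{\alpha/p}e^{X/(2p)}\big\|_p^p\ \le\ M_{n,p}^{1/n}.
\end{equation}
The first inequality is proved in Section \ref{sec:start}. The second involves only two matrices and is classical. The third, in Section \ref{sec:lower}, is the main step. We prove it up to a constant when $\sigma$ is a multiple of a projection, by pairing the product with a second random product so that the expected pairing is a moment of a positive semidefinite operator. Tensor powers then remove both the constant and the restriction on $\sigma$.

Section \ref{sec:final} completes the proofs. For reversible chains we show that, after summing over $n$, inserting a phase can only decrease the moment generating function. Section \ref{sec:gauss} applies Theorem \ref{thm:iid} to Gaussian matrices.

\section{Preliminaries}
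\subsection{Notation}
We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. Matrices carry the inner product $\ip{Y}{Z}=\tr Y^*Z$. Projections are orthogonal, and a density matrix is a positive definite matrix of trace one.

\subsection{Trace inequalities}
We use the following known results. Here $A,B\succeq0$, and $H,H',H_j$ are Hermitian.

The Araki--Lieb--Thirring inequality \cite{Araki} states that $\tr(BAB)^r\le\tr B^rA^rB^r$ for $r\ge1$. With $A=|Z|^2$ and $r=q/2$ it gives
\begin{equation}\label{eq:alt}
\|ZB\|_q^q\le\tr |Z|^qB^q\qquad(q\ge2).
\end{equation}
The two-matrix Golden--Thompson inequality has the refinement \cite{Araki}
\begin{equation}\label{eq:gt}
\tr e^{H+H'}\le\big\|e^{H/(2p)}e^{H'/p}e^{H/(2p)}\big\|_p^p\qquad(p\ge1),
\end{equation}
in which equality holds only if $H$ and $H'$ commute \cite{Hiai}. By \cite[Corollary 3.3]{SBT} and Jensen's inequality,
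\begin{equation}\label{eq:sbt}
\tr e^{H_1+\dots+H_n}\le\int_{\mathbb R}\Big\|\prod_{j=1}^ne^{(1+it)H_j/2}\Big\|_2^2\,\beta_0(t)\,dt,
\end{equation}
where $\beta_0(t)=\frac\pi2(1+\cosh\pi t)^{-1}$ is a probability density.

For each matrix $C$, the map $(A,B)\mapsto\tr A^{1/2}CB^{1/2}C^*$ is jointly concave \cite{Lieb}. For independent bounded Hermitian $Y_j$ and deterministic $H$, iterating \cite[Corollary 3.3]{Tropp} gives
\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(H+\sum_jY_j\Big)\le\tr\exp\Big(H+\sum_j\log\E e^{Y_j}\Big).
\end{equation}
The square root is operator concave. For $1\le p\le 2$ the power $x^p$ is operator convex, so that \cite[Chapter V]{Bhatia}
\begin{equation}\label{eq:jensen}
(QAQ)^p\preceq QA^pQ\quad\text{for every projection }Q.
\end{equation}
Finally, let $\rho\succ0$ and $Y=Y^*$ be random, with $\log\rho$ and $Y$ bounded and $\E\tr\rho=1$. The Gibbs variational inequality states that
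\begin{equation}\label{eq:gibbs}
\E\tr\rho\,(Y-\log\rho)\le\log\E\tr e^Y,
\end{equation}
with equality only if $\rho=\omega:=e^Y/\E\tr e^Y$ almost surely. It is the expectation of Klein's inequality $\tr\rho(\log\rho-\log\omega)\ge\tr(\rho-\omega)$.

\subsection{Markov chains}
Let $(s_j)$ be a stationary chain with kernel $P$ and marginal $\mu$, and let $F$ be bounded and Hermitian. Let $\mathcal H$ be the real Hilbert space of square integrable Hermitian matrix-valued functions, with $\ip{f}{g}_\mu=\int\tr fg\,d\mu$ and norm $\|\cdot\|_\mu$. The kernel $P$ acts on $\mathcal H$ entrywise. Define
\[
Eg=e^{F/4}ge^{F/4},\qquad U_tg=e^{itF/2}ge^{-itF/2},\qquad K=EPE,\qquad h=e^{F/2}.
\]
The operators $K$ and $U_t$ preserve the cone of positive semidefinite functions. Each $U_t$ is orthogonal and fixes $h$. The operator $E$ is self-adjoint, and so is $K$ if the chain is reversible.

Since $EU_tEg=e^{(1+it)F/2}\,g\,e^{(1-it)F/2}$, the Markov property gives
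\begin{equation}\label{eq:transfer}
M_n(t):=\E\Big\|\prod_{j=1}^ne^{(1+it)F(s_j)/2}\Big\|_2^2=\ip{I}{(EU_tEP)^{n-1}EU_tE\,I}_\mu=\ip{h}{(KU_t)^{n-1}h}_\mu .
\end{equation}
In particular, $M_n=M_n(0)=\ip{h}{K^{n-1}h}_\mu$.

\section{Starting point}\label{sec:start}
In this section and the next, $n\ge2$ is fixed and $\alpha=1-1/n\ge1/2$. We first bound $T_n$ by an expression in a single copy of $X$.

\begin{lemma}\label{lem:one}
Let $X_1,\dots,X_n$ be independent copies of a bounded Hermitian matrix $X$, and let $\sigma=\E e^{S_n}/T_n$. Then
\[
T_n^{1/n}\le\E\tr e^{X+\alpha\log\sigma}.
\]
If equality holds, then $\E e^{X+\alpha\log\sigma}=T_n^{1/n}\sigma$.
\end{lemma}

\begin{proof}
Put $\rho=e^{S_n}/T_n$ and $\rho_j=\E[\rho\mid X_j]$. The $\rho_j$ are independent, have bounded logarithms, and have mean $\sigma$. Let
\[
Y=\sum_{j=1}^n\log\rho_j-(n-1)\log\sigma .
\]
By \eqref{eq:tropp}, $\E\tr e^Y\le\tr\sigma=1$. Hence $\E\tr\rho Y\le\E\tr\rho\log\rho$ by \eqref{eq:gibbs}, and
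\[
\log T_n=\E\tr\rho\,(S_n-\log\rho)\le\E\tr\rho\,(S_n-Y)=\sum_{j=1}^n\E\tr\rho_j\,(X_j+\alpha\log\sigma-\log\rho_j).
\]
In the last step we conditioned the $j$th term on $X_j$. By \eqref{eq:gibbs} again, each term is at most $\log\E\tr e^{X+\alpha\log\sigma}$. Equality forces $\rho_1=T_n^{-1/n}e^{X_1+\alpha\log\sigma}$, and taking expectations gives the second claim.
\end{proof}

\section{Bounding the product from below}\label{sec:lower}
Let $A$ be a bounded positive definite random matrix with independent copies $A_1,\dots,A_n$. For a projection $Q$, define
\[
\nu(Q)=\big(\E\|QAQ\|_p^p\big)^{1/p}=\big(\E\|A^{1/2}QA^{1/2}\|_p^p\big)^{1/p}.
\]
The second expression shows that $\nu(Q+Q')\le\nu(Q)+\nu(Q')$ when $Q\perp Q'$. Set
\[
\Gamma=\max_{Q\ne0}\frac{\nu(Q)^p}{(\rank Q)^\alpha}.
\]
The maximum exists by compactness.

\begin{lemma}\label{lem:flat}
If $1<p\le2$, then $\Gamma^n\le 256^n\,\E\|A_1\cdots A_n\|_p^p$.
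\end{lemma}

\begin{proof}
Let $R$ attain the maximum. Put $r=\rank R$ and $\kappa=\nu(R)^p/r$, so that $\Gamma^n=r\kappa^n$.

We first discard the directions in which $RAR$ is too large on average. The matrix $\E(RAR)^p$ is supported on the range of $R$ and has trace $r\kappa$. Let $R'$ be its spectral projection for the eigenvalues larger than $16\kappa$. Then $\rank R'\le r/16$, so
\[
\nu(R')^p\le\Gamma\,(r/16)^\alpha=16^{-\alpha}\nu(R)^p\le\nu(R)^p/4 .
\]
As $p\le2$, this gives $\nu(R')\le\nu(R)/2$. The projection $Q=R-R'$ therefore has $\nu(Q)\ge\nu(R)/2$. Also, $(QAQ)^p\preceq Q(RAR)^pQ$ by \eqref{eq:jensen}. We conclude that
\begin{equation}\label{eq:regular}
\E\tr(QAQ)^p\ge r\kappa/4,\qquad \E(QAQ)^p\preceq16\kappa I .
\end{equation}

Next we construct the dual product. Let $q=p/(p-1)\ge2$, $B=(QAQ)^{p-1}$, and $B_j=(QA_jQ)^{p-1}$. Since $B^q=(QAQ)^p$, inequalities \eqref{eq:alt} and \eqref{eq:regular} give $\E\|ZB\|_q^q\le16\kappa\|Z\|_q^q$ for every fixed $Z$. By independence,
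\begin{equation}\label{eq:dual}
\E\|QB_n\cdots B_1\|_q^q\le r(16\kappa)^n .
\end{equation}

To pair the two products, consider the operator $\Psi(Z)=\E[AZB]$ on $\mathbb C^{d\times d}$. It is positive semidefinite, because $\ip{Z}{\Psi Z}=\E\|A^{1/2}ZB^{1/2}\|_2^2$. We have $\ip{Q}{Q}\le r$ and $\ip{Q}{\Psi Q}=\E\tr(QAQ)^p\ge r\kappa/4$. Jensen's inequality for the spectral measure of $\Psi$ at $Q$ yields
\[
\ip{Q}{\Psi^nQ}\ge\frac{\ip{Q}{\Psi Q}^n}{\ip{Q}{Q}^{n-1}}\ge r(\kappa/4)^n .
\]
On the other hand, the pairs $(A_j,B_j)$ are i.i.d.\ and $B_1Q=B_1$. H\"older's inequality and \eqref{eq:dual} give
\[
\ip{Q}{\Psi^nQ}=\E\tr\big[(A_1\cdots A_n)(QB_n\cdots B_1)\big]\le\big(\E\|A_1\cdots A_n\|_p^p\big)^{1/p}\big(r(16\kappa)^n\big)^{1/q}.
\]
Comparing the last two displays,
\[
\E\|A_1\cdots A_n\|_p^p\ge r\kappa^n\,(4^p16^{p-1})^{-n}\ge 256^{-n}\,\Gamma^n.\qedhere
\]
\end{proof}

\subsection{Removing the constant}
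The constant in Lemma \ref{lem:flat} does not depend on the dimension, so it disappears under tensor powers.

\begin{proposition}\label{prop:lower}
For $1\le p\le2$ and every density matrix $\sigma$,
\[
\Big(\E\big\|A^{1/2}\sigma^{\alpha/p}A^{1/2}\big\|_p^p\Big)^n\le\E\|A_1\cdots A_n\|_p^p .
\]
\end{proposition}

\begin{proof}
Write the claim as $W^n\le M$. Both sides are continuous in $p$, so we may assume $p>1$. Let $\sigma=\sum_{k=1}^m\sigma_kQ_k$ be the spectral decomposition, with $m$ distinct eigenvalues. Since $\sigma_k\rank Q_k\le1$, the triangle inequality gives
\[
W^{1/p}\le\sum_{k=1}^m\sigma_k^{\alpha/p}\nu(Q_k)\le\sum_{k=1}^m(\sigma_k\rank Q_k)^{\alpha/p}\,\Gamma^{1/p}\le m\,\Gamma^{1/p}.
\]
By Lemma \ref{lem:flat}, $W^n\le(256m^2)^nM$.

Apply this with $\sigma$ replaced by $\sigma^{\otimes\ell}$ and $A$ replaced by a tensor product of $\ell$ \emph{independent} copies of $A$. Then $W$ and $M$ are replaced by $W^\ell$ and $M^\ell$, while $\sigma^{\otimes\ell}$ has at most $(\ell+1)^d$ distinct eigenvalues. Hence
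\[
W^{n\ell}\le\big(256(\ell+1)^{2d}\big)^nM^\ell .
\]
Take $\ell$th roots and let $\ell\to\infty$.
\end{proof}

\section{Final bounds}\label{sec:final}
\subsection{Independent matrices}
\begin{proof}[Proof of Theorem \ref{thm:iid}]
For $n=1$, \eqref{eq:main} is an identity. Let $n\ge2$, and suppose first that $X$ is bounded. The three inequalities in \eqref{eq:chain} are Lemma \ref{lem:one}, inequality \eqref{eq:gt}, and Proposition \ref{prop:lower} with $A=e^{X/p}$. This proves \eqref{eq:main}.

For general $X$, apply the bounded case to the law of $X$ conditioned on $\|X\|\le L$, and multiply by $\Pr(\|X\|\le L)^n$. This gives \eqref{eq:main} with both expectations restricted to the event $\max_j\|X_j\|\le L$. Let $L\to\infty$ and use monotone convergence.

The equality case and the second inequality in \eqref{eq:sandwich} are proved in Appendix \ref{app}.
\end{proof}

\subsection{Reversible chains}
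Assumption \ref{ass:rev} is in force in this subsection. The first lemma was proved for Le\'on--Perron kernels $\lambda I+(1-\lambda)\Pi$ and real $F$ in \cite[Lemma 5.4]{NSW}. We use the same cone, but do not need an eigenvector.

\begin{lemma}\label{lem:limit}
$\lim_nM_n^{1/n}=\|K\|$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:transfer}. Let $0<a<\|K\|$. Bounded functions are dense in $\mathcal H$, so some bounded $g$ has a nonzero component in the spectral subspace $\{|K|>a\}$. Then $\|K^ng\|_\mu\ge ca^n$ for some $c>0$.

Since $F$ is bounded, $-Ch\preceq g\preceq Ch$ for some $C$. As $K$ preserves the cone, both functions $CK^nh\pm K^ng$ are positive semidefinite. Their inner product is therefore nonnegative, which means that $\|K^ng\|_\mu\le C\|K^nh\|_\mu$. Thus
\[
M_{2n+1}=\|K^nh\|_\mu^2\ge(c/C)^2a^{2n}.
\]
Even indices follow from $M_{n+1}\ge e^{-\sup\|F\|}M_n$.
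\end{proof}

\begin{lemma}\label{lem:dia}
If $z>0$ and $z\|K\|<1$, then for every $t\in\mathbb R$,
\[
\sum_{n\ge1}z^{n-1}M_n(t)\le\sum_{n\ge1}z^{n-1}M_n .
\]
\end{lemma}

\begin{proof}
Let $m>0$ be the left-hand side. Put $g=\sum_{k\ge0}(zKU_t)^kh$ and $g'=U_tg$. Both functions are positive semidefinite, and by \eqref{eq:transfer},
\[
g=h+zKg',\qquad \|g'\|_\mu=\|g\|_\mu,\qquad\ip{h}{g}_\mu=\ip{h}{g'}_\mu=m .
\]
Define pointwise
\[
f=\Big(\frac{g^2+g'^2}{2}\Big)^{1/2}.
\]
Then $\|f\|_\mu=\|g\|_\mu$. Operator concavity of the square root gives $f\succeq(g+g')/2$, so $\ip{h}{f}_\mu\ge m$.

For $u,v\in\mathcal H$ we have
\[
\ip{u}{Kv}_\mu=\E\tr\big[u(s_1)\,C\,v(s_2)\,C^*\big],\qquad C=e^{F(s_1)/4}e^{F(s_2)/4}.
\]
The pair $(f(s_1)^2,f(s_2)^2)$ is the midpoint of $(g(s_1)^2,g'(s_2)^2)$ and $(g'(s_1)^2,g(s_2)^2)$. Lieb's joint concavity theorem, followed by the self-adjointness of $K$, gives
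\[
\ip{f}{Kf}_\mu\ge\tfrac12\big(\ip{g}{Kg'}_\mu+\ip{g'}{Kg}_\mu\big)=\ip{g}{Kg'}_\mu .
\]
Consequently $\ip{f}{(I-zK)f}_\mu\le\ip{g}{g-zKg'}_\mu=m$. The operator $I-zK$ is positive definite, so by Cauchy--Schwarz,
\[
m^2\le\ip{h}{f}_\mu^2\le\ip{h}{(I-zK)^{-1}h}_\mu\,\ip{f}{(I-zK)f}_\mu\le m\sum_{n\ge1}z^{n-1}M_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
By \eqref{eq:sbt}, $T_n\le\int M_n(t)\beta_0(t)\,dt$.

For (1), integrate Lemma \ref{lem:dia} against $\beta_0$ when $z\|K\|<1$. The case $z\|K\|=1$ follows by monotone convergence. When $z\|K\|>1$, the right-hand side is infinite by Lemma \ref{lem:limit}.

For (2), $M_1(t)$ and $M_2(t)$ do not depend on $t$, and $M_3(t)=\ip{Kh}{U_tKh}_\mu\le\|Kh\|_\mu^2=M_3$.

For (3), the norm estimate used in \cite{NSW} gives $M_n(t)\le\|h\|_\mu^2\|K\|^{n-1}$. Here $\|h\|_\mu^2=M_1$, and $\|K\|=\varrho$ by Lemma \ref{lem:limit}.
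\end{proof}

\subsection{Sharpness}
All the examples come from one cancellation. For $0<\epsilon<1$, let
\begin{equation}\label{eq:cancel}
x_\pm=(1,\pm\epsilon)^\top,\qquad D=\operatorname{diag}(1,\epsilon^{-2}),\qquad\text{so that}\qquad x_-^\top Dx_+=0 .
\end{equation}
The vectors $x_\pm$ are nearly parallel, yet they are orthogonal with respect to a matrix $D\succeq I$.

\begin{lemma}\label{lem:triple}
For every $\xi>0$ there are real symmetric $6\times6$ matrices $H_1,H_2,H_3$ such that
\[
\lmax(H_1+H_2+H_3)=0\qquad\text{and}\qquad\|e^{H_i}e^{H_j}e^{H_k}\|\le\xi\quad\text{whenever }\{i,j,k\}=\{1,2,3\}.
\]
\end{lemma}

\begin{proof}
Read indices modulo $3$. Let $\Sigma$ be the symmetric matrix with $2\times2$ blocks $\Sigma_{ii}=I$ and $\Sigma_{i,i+1}=\frac34x_+x_-^\top$. At $\epsilon=0$ its eigenvalues are $\frac52,\frac14,\frac14,1,1,1$. Fix $\epsilon\in(0,1)$ so small that $\Sigma\succ0$. Testing on $(e_1,e_1,e_1)$ shows that $\lmax(\Sigma)\ge\frac52$.

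Write $\Sigma=J^\top J$ with $J=[J_1\ J_2\ J_3]$, where each $J_i$ is a $6\times2$ isometry. Set $R_i=J_iJ_i^\top$ and $G_i=J_iDJ_i^\top$. By \eqref{eq:cancel}, $\Sigma_{i-1,i}D\Sigma_{i,i+1}=0$, so $G_{i-1}G_iG_{i+1}=0$. Taking transposes, the product vanishes in all six orders. Since $\sum_iR_i=JJ^\top$ has the same spectrum as $\Sigma$, there is a unit vector $v$ with $\sum_iv^\top(I-R_i)v\le\frac12$.

For $0<\delta<1$, let $H_i=\log(G_i+\delta(I-R_i))$. As $\delta\to0$, all six products $e^{H_i}e^{H_j}e^{H_k}$ are $O(\delta)$. Since $D\succeq I$, we have $H_i\succeq(\log\delta)(I-R_i)$, and testing on $v$ gives $\lmax(\sum_iH_i)\ge\frac12\log\delta$. Subtract $\lmax(\sum_iH_i)I$ from $H_1$. The largest eigenvalue of the sum is now zero, and the six products are $O(\delta^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In parts (1), (3), (4), and (5), take $H_1,H_2,H_3$ from Lemma \ref{lem:triple}, with $\xi$ sufficiently small in terms of $\eta$ and $p$.

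For (1), we attach a random projection that suppresses products with a repeated index. Let $\iota$ be uniform on $\{1,2,3\}$, and let $a$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Let $Q$ act on $(\mathbb R^m)^{\otimes3}$ as $aa^\top$ in factor $\iota$ and as the identity in the other two. For $L>0$, set
\[
X=p\,H_\iota\otimes I-pL\,I\otimes(I-Q).
\]
With probability $2/9$ the indices $\iota_1,\iota_2,\iota_3$ of three independent copies are distinct. In that case $Q_1,Q_2,Q_3$ commute and their product is a projection of rank one, so $S_3$ has the eigenvalue $0$. Hence $T_3\ge2/9$ for all $L$ and $m$. On the other hand,
\[
\lim_{L\to\infty}M_{3,p}=\E\Big[\|e^{H_{\iota_1}}e^{H_{\iota_2}}e^{H_{\iota_3}}\|_p^p\,\|Q_1Q_2Q_3\|_p^p\Big].
\]
Distinct indices contribute at most $6\xi^p$. Let $b_m=m\,\E|a^\top a'|^p$, where $a'$ is an independent copy of $a$. Given the indices, the expectation of $\|Q_1Q_2Q_3\|_p^p$ is $b_m$ if exactly two of them agree, and $b_m^2$ if all three agree. Khintchine's inequality gives $b_m=O(m^{1-p/2})$, which tends to zero because $p>2$. Choose $m$ large and then $L$ large.

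For (2), use \eqref{eq:cancel} with $\epsilon$ small, and put $u=\epsilon^{1+p}$, $\delta=\epsilon^{2/p}$, and $\gamma=u\epsilon^{-2p}=\epsilon^{1-p}\le\frac12$. Let $A=D$ with probability $u$, and $A=x_\pm x_\pm^\top+\delta I$ with probability $(1-u)/2$ for each sign. Take $X=p\log A$. Each of the three values of $A$ satisfies $e_1^\top(\log A)e_1\ge\epsilon^2\log\delta$. By Jensen's inequality,
\begin{equation}\label{eq:small-p}
\tfrac1n\log T_n\ge\lmax(\E X)\ge-2\epsilon^2\log(1/\epsilon).
\end{equation}
To bound the product, define on $\mathbb R^2$
\[
W(v)=\tfrac12\big(|x_+^\top v|^p+|x_-^\top v|^p\big),\qquad V(v)=\sum_{k\ge0}u^kW(D^kv).
\]
The ratio of $W(v)$ to $(|v_1|+\epsilon|v_2|)^p$ lies in $[\frac12,1]$. Thus $u^kW(D^kv)\le2\gamma^kW(v)$, and $W\le V\le3W$. The function $V$ is subadditive and $p$-homogeneous, and $uV(Dv)=V(v)-W(v)$.

Since $x_\pm^\top D^kx_+=1\pm\epsilon^{2-2k}$, we have $W(Dx_+)=2^{p-1}$. Concavity of $y^p$ gives $W(x_+)\le1$, and $u^kW(D^kx_+)\le u\gamma^{k-1}$ for $k\ge2$. Therefore
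\[
\beta:=V(x_+)=V(x_-)\le1+u(2^{p-1}+2\gamma).
\]
With $c=(1-2^{p-1})/6>0$, we get $(1-u)\beta\le1-3cu$ for small $\epsilon$. It follows that
\[
\E V(Av)\le V(v)-W(v)+(1-u)\big(\beta W(v)+\delta^pV(v)\big)\le(1+\epsilon^2-cu)V(v).
\]
Iterate this, and use $\|Z\|_p^p\le C_{\epsilon,p}(V(Ze_1)+V(Ze_2))$, to obtain
\[
\limsup_n\tfrac1n\log M_{n,p}\le\epsilon^2-c\,\epsilon^{1+p}.
\]
As $p<1$, this is strictly smaller than the right-hand side of \eqref{eq:small-p} when $\epsilon$ is small.

For (3), let $(X_1,X_2,X_3)$ be a uniformly random ordering of $2H_1,2H_2,2H_3$. Then $T_3\ge1$ and $M_3\le6\xi^2$.

For (4), consider the symmetric walk on the cycle $\mathbb Z_6$ in which the edges $\{1,2\},\{3,4\},\{5,0\}$ have transition probability $\delta$ and the other three edges have probability $1-\delta$. Put $H_0=H_4=H_5=0$ and $F(x)=2H_x+(\log w_x)I$, where
\[
w_1=w_4=\delta^{-2},\qquad w_2=w_3=1,\qquad w_0=w_5=\delta^4 .
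\]
Give a walk $(y_1,\dots,y_4)$ the weight $\prod_jw_{y_j}\prod_jP(y_j,y_{j+1})$. The walk visits $\{1,4\}$ at most twice, so its weight is at most $1$ if it visits $0$ or $5$. Otherwise, counting the adjacent edges, a visit to $\{1,4\}$ contributes a factor $1$ in the interior of the walk and $\delta^{-1}$ at an endpoint. The only such walks with both endpoints in $\{1,4\}$ are $1234$ and $4321$, each of weight $(1-\delta)\delta^{-2}$. The stationary law is uniform, so as $\delta\to0$,
\[
3\delta^2T_4\to\tr e^{2(H_1+H_2+H_3)}\ge1,\qquad 3\delta^2M_4\to\|e^{H_1}e^{H_2}e^{H_3}\|_2^2\le6\xi^2 .
\]

For (5), take $m\ge\max(4,3/\eta)$ states and the uniform law. Let $C$ be the matrix of the cycle $1\to2\to3\to1$, and let $O$ be the all-ones matrix on $\{1,2,3\}$, both extended by zero. The kernel
\[
P=\Pi+(3C-O)/m
\]
is doubly stochastic, equals $3C/m$ on $\{1,2,3\}^2$, and has $\lambda(P)=3/m$. Let $F(i)=2H_i$ for $i\le3$, and let $F(x)=-\frac{2}{m-3}(H_1+H_2+H_3)-LI$ for $x>3$. Paths that follow the cycle show that $\liminf_nT_n^{1/n}\ge3/m$ for every $L$.

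By \eqref{eq:transfer}, $\limsup_nM_n^{1/n}$ is at most the spectral radius of $K$. As $L\to\infty$, $K$ converges to an operator supported on the states $1,2,3$, where it is similar to the map
\[
g\mapsto\big(\tfrac3m\,e^{H_i}g(i+1)e^{H_i}\big)_{i\in\mathbb Z_3}.
\]
The cube of this map has norm at most $(3/m)^3\xi^2$. The spectral radius is continuous in finite dimensions, so $\limsup_n(M_n/T_n)^{1/n}\le2\xi^{2/3}$ for large $L$. Finally, the mean of $F$ is a multiple of $I$, and subtracting it leaves $M_n/T_n$ unchanged.
\end{proof}

\section{An Application to Gaussian Matrices}\label{sec:gauss}
A Gaussian matrix is a sum of $n$ i.i.d.\ matrices for every $n$, so Theorem \ref{thm:iid} applies to it whatever its mean and covariance. For Hermitian $B$, let $\mathcal T_B$ be the operator $Z\mapsto(BZ+ZB)/2$.

\begin{corollary}[Gaussian Series]
Let $G=B_0+\sum_{i=1}^k\gamma_iB_i$, with Hermitian $B_i$ and independent standard Gaussians $\gamma_i$. Then
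\[
\E\tr e^G\le\Big\langle I,\exp\Big(\mathcal T_{B_0}+\frac12\sum_{i=1}^k\mathcal T_{B_i}^2\Big)I\Big\rangle\le\tr\exp\Big(B_0+\frac12\sum_{i=1}^kB_i^2\Big).
\]
\end{corollary}

\begin{proof}
Take $X=B_0/n+n^{-1/2}\sum_i\gamma_iB_i$, so that $S_n$ has the law of $G$. Since $e^{\mathcal T_X}Z=e^{X/2}Ze^{X/2}$, we have $M_n=\ip{I}{(\E e^{\mathcal T_X})^nI}$. Taylor expansion gives
\[
\E e^{\mathcal T_X}=\mathrm{Id}+\frac1n\Big(\mathcal T_{B_0}+\frac12\sum_i\mathcal T_{B_i}^2\Big)+o(1/n),
\]
and likewise for $\E e^X$. Let $n\to\infty$ in \eqref{eq:sandwich}.
\end{proof}

The last expression is the standard bound from \cite{Tropp}. For a concrete comparison, let $G$ be real symmetric with independent centered entries of variances $b=(b_{ij})$, and let $\Delta$ be the diagonal matrix of row sums of $b$. The operator $\E\mathcal T_G^2$ acts on diagonal matrices as $(\Delta+b)/2$, so
\[
\E\tr e^G\le\mathbf 1^\top e^{(\Delta+b)/4}\mathbf 1\le\tr e^{\Delta/2}.
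\]
If $b$ is the adjacency matrix of a star on $d$ vertices, the middle term is at most $de^{d/4}$ and the last is at least $e^{(d-1)/2}$. This example only compares the two general bounds; methods specific to independent entries give sharper norm estimates \cite{BvH}.

\section{Discussion}
We have shown that the noncommutative moment generating function dominates the trace moment generating function for i.i.d.\ matrices at every time, and for reversible chains at a geometric time. Both proofs rest on a self-adjoint transfer operator. Neither exchangeability nor a large spectral gap is enough.

The inequality concerns moments and has no almost sure counterpart. Indeed, by Jensen's inequality, the proof of Theorem \ref{thm:sharp}(2) gives i.i.d.\ positive definite matrices $A_j$ whose top Lyapunov exponent is strictly less than $\lmax(\E\log A_1)$.

We leave two questions open. The first is whether $T_n\le M_n$ holds at every fixed time for the Le\'on--Perron kernels $\lambda I+(1-\lambda)\Pi$. Theorem \ref{thm:rev} covers these kernels at a geometric time, but the class is not closed under tensor products, so the method of Section \ref{sec:lower} does not apply directly. The second is whether $M_{n,p}$ is nonincreasing in $p\in[1,2]$ for i.i.d.\ matrices. By \eqref{eq:sandwich}, the two endpoints are in the right order.

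\appendix
\section{Proofs for Section \ref{sec:results} (Main Results)}\label{app}

\begin{proof}[Proof of the equality case in Theorem \ref{thm:iid}]
If $X_1$ and $X_2$ commute almost surely, then so do all pairs, and equality holds.

Conversely, suppose that $T_n=M_{n,p}$, so that all three inequalities in \eqref{eq:chain} are equalities. By the equality case of \eqref{eq:gt}, $X$ commutes with $\sigma$ almost surely. The last statement of Lemma \ref{lem:one} then gives $\E e^X=(T_n\sigma)^{1/n}$. Put $Y_j=X_j-\frac1n\log(T_n\sigma)$, so that $\E e^{Y_j}=I$, and let
\[
a_k=\E\tr\exp(\log\sigma+Y_1+\dots+Y_k).
\]
The Golden--Thompson inequality and independence give $a_k\le a_{k-1}$. But $a_0=\tr\sigma=1$ and $a_n=\E\tr e^{S_n}/T_n=1$. Hence $a_2=a_1$, and $\log\sigma+Y_1$ commutes with $Y_2$ almost surely. Since $X_1$ and $X_2$ commute with $\sigma$, they commute with each other.
\end{proof}

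\begin{proof}[Proof of the second inequality in \eqref{eq:sandwich}]
We may assume $n\ge2$. Let $\Lambda=\E e^X$, $\Phi(Z)=\E[e^{X/2}Ze^{X/2}]$, and $Z_k=\Phi^k(I)$. Then $Z_1=\Lambda$ and $M_n=\tr Z_n$. The map $\mathcal N(Z)=\Phi(\Lambda^{-1/2}Z\Lambda^{-1/2})$ is completely positive, preserves the trace, and fixes $\Lambda$. For $0\le s\le1$, put
\[
[Z]_s=\big\|\Lambda^{(s-1)/2}Z\Lambda^{(s-1)/2}\big\|_{1/s}.
\]
For such a map, the data processing inequality for the sandwiched R\'enyi divergence of order $1/s$ \cite{Beigi,FL} states that $[\mathcal N(Z)]_s\le[Z]_s$ for $Z\succeq0$ and $0<s<1$. For $s=1$ this is trace preservation.

Let $u=1/(n-1)$ and $0\le s\le1-u$. Since $Z_{k+1}=\mathcal N(\Lambda^{1/2}Z_k\Lambda^{1/2})$, H\"older's inequality gives
\[
[Z_{k+1}]_{s+u}\le[\Lambda^{1/2}Z_k\Lambda^{1/2}]_{s+u}\le\big\|\Lambda^{(1+u)/2}\big\|_{2/u}^2\,[Z_k]_s=(\tr\Lambda^n)^u\,[Z_k]_s .
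\]
Starting from $[Z_1]_0=1$ and applying this $n-1$ times, we get $M_n=[Z_n]_1\le\tr\Lambda^n$.
\end{proof}

Finally, we justify the comment after Theorem \ref{thm:iid} on the size of the gain. The operator $\Phi$ is positive semidefinite, and $M_n\le d\|\Phi\|^n$, whereas $\tr\Lambda^n\ge\|\Lambda\|^n$. Let $Y$ be a Hermitian top eigenvector of $\Phi$ with $\|Y\|_2=1$. Then
\[
\|\Phi\|=\tr Y^2\Lambda-\tfrac12\,\E\big\|e^{X/2}Y-Ye^{X/2}\big\|_2^2 .
\]
This is strictly less than $\|\Lambda\|$ unless the range of $Y$ lies in the top eigenspace of $\Lambda$ and is almost surely invariant under $X$.

\end{document}
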